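# On the Minimax Excess Volume in Conformal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much longer a valid prediction interval must be than the shortest interval of constant size centered at a function of a class $\mathcal F$. Le Bars and Humbert (2025) bound this excess volume by a term of order $\phi^\gamma$, where $\phi$ is a uniform deviation and $\gamma\le 1$ is a Hölder exponent assumed for the residual quantiles. We introduce `Mix-EffOrt`, a method without tuning parameter that draws its output among two intervals and has finite-sample marginal coverage. Its excess volume is linear in $\phi$ with no regularity assumption. Moreover, $\phi$ can be replaced by a scale-sensitive quantity that can vanish when uniform convergence fails. A lower bound shows that the resulting rate is minimax for every bounded class, up to logarithmic factors. For $\beta$-smooth predictors in dimension $D\neq\beta$, the exact rate is $n^{-\min\{1/2,\,\beta/(\beta+D)\}}$, whereas the standard split method cannot beat $n^{-\gamma\beta/(2\beta+\gamma D)}$ with any learning algorithm. Finally, a non-randomized variant attains the faster rates on average over the coverage level.

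## 1 Introduction

Conformal Prediction (CP) (Vovk et al., 2005) turns a sample of pairs $(X,Y)\in\mathcal X\times\mathbb R$ into a set-valued function $C$ such that, for every distribution,

$$\mathbb P(Y\in C(X))\ge 1-\alpha. \tag{1}$$

Very large sets satisfy this requirement too. Writing $\lambda$ for the Lebesgue measure, the actual target is therefore

$$\min_C\ \mathbb E[\lambda(C(X))]\quad\text{s.t.}\quad \mathbb P(Y\in C(X))\ge1-\alpha. \tag{2}$$

Le Bars and Humbert (2025) consider (2) over the intervals $C_{f,t}(x)=[f(x)-t,f(x)+t]$, with $f\in\mathcal F$ and $t\ge0$. Their main theorem bounds the excess volume of a split method called `EffOrt`. It requires Hölder residual quantiles for all $f\in\mathcal F$, and uniform convergence of the empirical coverages. In this paper, we show that both requirements can be removed and the rate improved, and we determine how far the improvement can go.

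### 1.1 Main contributions

- In Section 3, we present `Mix-EffOrt` and prove an **excess volume bound valid for every distribution** (Theorem 1). Under the assumptions of Le Bars and Humbert, it replaces their exponent $\gamma$ by $1$. For large classes, it relies on a new generalization inequality in which the margin is random (Proposition 1).
- Theorem 2 gives the **minimax excess volume of every bounded class**, up to logarithmic factors. It is $\sup_h\min\{h,\sqrt{h\,d(h)/n}\}$, where $d$ is the fat-shattering dimension.
- In Section 4, we show that **no choice of base predictor lets the standard split method reach these rates in general** (Theorem 3). A **non-randomized** variant of our method does reach them on average over $\alpha$ (Theorem 4).

## 2 Background

### 2.1 Preliminaries on split conformal prediction and `EffOrt`

The data are $n$ i.i.d. copies of $(X,Y)$, divided into a learning set $\mathcal D^{lrn}$ of size $n_\ell$ and a calibration set $\mathcal D^{cal}$ of size $n_c$. Let

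$$p(f,t)=\mathbb P(|Y-f(X)|\le t),$$

and let $p_\ell$ and $p_c$ be its empirical versions on the two sets. The residual quantile function of $f$ and the oracle radius are

$$Q_f(q)=\inf\{t\ge0:p(f,t)\ge q\},\qquad \tau(q)=\inf_{f\in\mathcal F}Q_f(q),$$

with $\inf\emptyset=\infty$. For $\delta\in(0,1)$, we write

$$b_\ell=\sqrt{\frac{\log(1/\delta)}{2n_\ell}},\qquad b_c=\sqrt{\frac{\log(1/\delta)}{2n_c}},\qquad s=\frac1{\sqrt{n_c}}.$$

The *standard split method* (Papadopoulos et al., 2002) learns a predictor $\hat f$ from $\mathcal D^{lrn}$. It returns $C_{\hat f,\hat t}$, where $\hat t$ is the $\lceil(n_c+1)(1-\alpha)\rceil$-th smallest absolute residual on $\mathcal D^{cal}$. `EffOrt` is the case where $\hat f$ minimizes the empirical $(1-\alpha)$-quantile of the absolute error (QAE). Its analysis uses two assumptions.

**Assumption 1** *(Regularity).* There are $r\in(0,\alpha)$, $\gamma\in(0,1]$ and $L>0$ such that $|Q_f(q_1)-Q_f(q_2)|\le L|q_1-q_2|^\gamma$ for all $f\in\mathcal F$ and $q_1,q_2\in[1-\alpha-r,1-\alpha+r]$.

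**Assumption 2** *(Uniform convergence).* With probability at least $1-\delta$, $\sup_{f,t}|p_\ell(f,t)-p(f,t)|\le\phi$.

For atomless $Y$ and large enough samples, Theorem 1 of Le Bars and Humbert (2025) states that `EffOrt` satisfies (1) conditionally on $\mathcal D^{lrn}$ and that, with probability at least $1-2\delta$,

$$2\hat t\le2\tau(1-\alpha)+2L\Big(\frac1{n_c}+\sqrt{\frac{\log(2/\delta)}{2n_c}}\Big)^\gamma+4L\phi^\gamma. \tag{3}$$

As they do, we suppose that empirical QAE minimizers exist and are computed exactly. We also take singletons, suprema and selections to be measurable.

### 2.2 Problem statement

We keep the benchmark $2\tau(1-\alpha)$ and the constraint (1), but we allow the pair $(f,t)$ to be drawn at random. A *mixture* $\pi$ is a finitely supported distribution on $\mathcal F\times[0,\infty)$. We denote by $t(\pi)$, $p(\pi)$, $p_\ell(\pi)$ and $p_c(\pi)$ the averages of $t$, $p$, $p_\ell$ and $p_c$ under $\pi$. The objective in (2) then equals $2t(\pi)$.

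Let $\bar\tau(q)=\inf\{t(\pi):p(\pi)\ge q\}$. This function is convex, since mixtures can be mixed, and $\bar\tau\le\tau$. Hence, for $0\le\zeta\le r$,

$$\bar\tau(1-\alpha+\zeta)\le\tau(1-\alpha)+K_r\zeta,\qquad K_r=\frac{\tau(1-\alpha+r)-\tau(1-\alpha)}r. \tag{4}$$

The slope $K_r$ is finite for every distribution and every $r\in(0,\alpha)$.

### 2.3 Related work

**Efficient conformal prediction.** The proof of (3) builds on minimum volume set estimation (Scott and Nowak, 2006). Chen et al. (2021) and Bai et al. (2022) also combine empirical length minimization with uniform convergence. Gao et al. (2025) avoid regularity assumptions for unions of intervals by comparing with an oracle at a higher coverage level. This does not by itself give a rate at level $1-\alpha$. Yang and Kuchibhotla (2024) select among conformal sets by their size, as our calibration step does. Recent bounds concern quantile and median regression (Yao et al., 2025), or sets built from an estimated conditional density (Li, 2026; Ohn, 2026). Their oracles differ from ours. We know of no earlier minimax characterization for the benchmark $2\tau(1-\alpha)$.

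**Randomization.** Convexifying a constrained problem by randomization is a classical Neyman–Pearson device. Cotter et al. (2019) use mixtures with small support in constrained learning. In CP, mixing coverage levels appears in Barber et al. (2021) and Min et al. (2026). The latter warn that it can shorten intervals at the expense of stability, which is one motivation for Section 4.2.

**Margin bounds.** Enlarging a tube by a fixed margin is a known way to handle classes of infinite VC dimension (Anthony and Bartlett, 2000; Fan et al., 2023). Our random margin gives faster rates. Its analysis combines chaining with an offset symmetrization in the spirit of Liang et al. (2015). The exponent $\beta/(\beta+D)$ is familiar for sets with smooth boundaries under a bounded density (Dudley, 1999), whereas no density is assumed here. Our lower bounds use Assouad's hypercube method (see Tsybakov, 2009).

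## 3 Mixtures of two intervals

### 3.1 `Mix-EffOrt`

Let $G$ be the set of integer multiples of $s$ in $[1-\alpha,1]$. The method has three steps.

1. For each $q\in G$, find a mixture $\pi_q$ with at most two atoms that minimizes $t(\pi)$ subject to $p_\ell(\pi)\ge q$. Let $\mathcal F_q$ be the set of its one or two predictors.
2. Minimize $t(\pi)$ over all $q\in G$ and all mixtures $\pi$ on $\mathcal F_q\times[0,\infty)$ such that
$$p_c(\pi)\ge\frac{1-\alpha+q+3s}2. \tag{5}$$
Call $(\hat q,\hat\pi)$ a solution.
3. Draw $(\hat f,\hat t)\sim\hat\pi$ and output $C_{\hat f,\hat t}$.

If step 2 is infeasible, we output $\mathbb R$ and set $p(\hat\pi)=1$ and $t(\hat\pi)=\infty$. A single draw can serve all test points.

Both optimizations reduce to finite linear programs. For step 1, let $(f_k,t_k)$ be an empirical QAE minimizer and its value at level $k/n_\ell$, with $t_0=0$. Any atom that covers $k$ learning points can be replaced by $(f_k,t_k)$ without loss. For step 2, the only useful radii are $0$ and the calibration residuals. Each program has two constraints besides nonnegativity, so it has a solution with at most two atoms.

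The right-hand side of (5) grows with $q$. This growth pays for the selection of $\hat q$, so the method needs no knowledge of the complexity of $\mathcal F$.

### 3.2 Theoretical analysis

A *margin* is a finitely supported random variable $W\ge0$, independent of the data. We define

$$\Delta_W=\sup_{f\in\mathcal F,\,t\ge0}\big\{p_\ell(f,t)-\mathbb E_W\,p(f,t+W)\big\}\in[0,1].$$

Assumption 2 controls $\Delta_W$ for $W=0$. The next result shows that a margin with a small mean makes $\Delta_W$ small for much larger classes.

Let $N(h)$ be the largest covering number of $\mathcal F$ at radius $h$, for the supremum norm over $2n_\ell$ points of $\mathcal X$. Let $B\in(0,\infty]$ be an almost sure bound on $\sup_f|Y-f(X)|$, and set

$$H(h)=\log N(h/4)+\log\min\{2n_\ell+1,\ 2+2B/h\}.$$

**Proposition 1** *(Random margin inequality).* *Let $\varepsilon,\kappa>0$ with $H(\varepsilon)<\infty$, and let $J\ge0$ be an integer. Put $h_j=2^j\varepsilon$ and $\Gamma=\sum_{j=0}^{J-1}\sqrt{h_jH(h_j)/n_\ell}$. There is a margin $W$, constant if $J=0$, such that*

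$$\mathbb EW\le2\varepsilon+2\kappa\Gamma,\qquad \mathbb E\Delta_W\le\sqrt{\frac{2H(h_J)}{n_\ell}}+\frac{2\Gamma}\kappa.$$

*Moreover, $\Delta_W\le\mathbb E\Delta_W+b_\ell$ with probability at least $1-\delta$.*

The proof is in Appendix A.1. The case $J=0$ is the classical margin bound, where the finest scale costs $\sqrt{H(\varepsilon)/n_\ell}$. With a random margin, this cost is multiplied by $\sqrt\varepsilon$. We can now state the main result.

**Theorem 1.** *For every distribution of $(X,Y)$, every class $\mathcal F$ and all $\alpha,\delta\in(0,1)$, `Mix-EffOrt` has the following properties.*

1. *$\mathbb P(Y\in C_{\hat f,\hat t}(X)\mid\mathcal D^{lrn})\ge1-\alpha$ a.s. In addition, $p(\hat\pi)\ge1-\alpha-b_c$ with probability at least $1-\delta$.*
2. *Let $W$ be any margin, let $\phi_W$ satisfy $\mathbb P(\Delta_W\le\phi_W)\ge1-\delta$, and put $\zeta=2\phi_W+b_\ell+2b_c+4s$. With probability at least $1-3\delta$,*
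$$t(\hat\pi)\le\bar\tau(1-\alpha+\zeta)+\mathbb EW. \tag{6}$$
*On this event, for every $r\in[\zeta,\alpha]$, the length averaged over the draw satisfies*
$$2t(\hat\pi)\le2\tau(1-\alpha)+2K_r\zeta+2\,\mathbb EW. \tag{7}$$

*Proof sketch (details in Appendix A.2).*

*Step 1:* The slack in (5) increases by $s/2$ from one grid point to the next. A union bound over $G$ therefore costs only a constant factor, and coverage follows.

*Step 2:* For a suitable $q$, a nearly optimal mixture at level $1-\alpha+\zeta$ is feasible on the learning set. This bounds $t(\pi_q)$.

*Step 3:* Adding $W$ to the radii of $\pi_q$ gives a mixture that satisfies (5), and $\hat\pi$ is at least as short. ∎

The method uses neither $W$ nor $\delta$, so the bound holds for the best margin. Taking $W=0$ gives a direct comparison with (3).

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $3\phi+2b_c+4s\le r$. With probability at least $1-2\delta$,*

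$$2t(\hat\pi)\le2\tau(1-\alpha)+2Lr^{\gamma-1}(3\phi+2b_c+4s).$$

When $\phi\asymp\sqrt{d/n}$ and $n_c\asymp n$, the rate improves from $(d/n)^{\gamma/2}$ to $(d/n)^{1/2}$. For large classes, the margin brings a further polynomial gain, even when $\gamma=1$.

**Remark 1** *(Exchangeable data).* Point 1 uses independence. Validity under exchangeability can be recovered with $n'$ further points. Run the method with $\alpha$ replaced by $\alpha'=\alpha-b_c-\sqrt{\log(1/\delta)/(2n')}-1/n'$, assumed positive. Give each new point and the test point its own draw $(f,t)\sim\hat\pi$, and apply split CP to the score $|Y-f(X)|-t$. For i.i.d. data, point 1 and Hoeffding's inequality make the conformal threshold nonpositive with probability at least $1-2\delta$. On that event, the additional step does not increase the length.

### 3.3 Minimax optimality

Let the functions of $\mathcal F$ take values in $[-1,1]$. Let $\mathcal P$ be the set of all distributions with $|Y|\le5$, a bound chosen for convenience. Define

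$$\mathcal E_n(\mathcal F)=\inf_{\widehat C}\ \sup_{P\in\mathcal P}\big\{\mathbb E\lambda(\widehat C(X))-2\tau(1-\alpha)\big\}.$$

The infimum runs over all procedures that use $n$ observations and satisfy (1) for every $P\in\mathcal P$. They may be randomized and may return arbitrary Borel sets.

Points $x_1,\dots,x_d$ are *$h$-shattered* if there are thresholds $z_i$ such that, for each $\sigma\in\{-1,1\}^d$, some $f_\sigma\in\mathcal F$ satisfies $\sigma_i(f_\sigma(x_i)-z_i)\ge h$ for all $i$. Let $d(h)$ be the supremum of such $d$, and put

$$R_n=\sup_{0<h\le1}\min\Big\{h,\sqrt{\frac{h\,d(h)}n}\Big\}.$$

**Theorem 2.** *There is a universal constant $C$ such that, for all $\alpha\le1/2$, $n\ge2$ and $\mathcal F$ as above,*

$$\frac{R_n}2\le\mathcal E_n(\mathcal F)\le\frac C\alpha\big(R_n+n^{-1/2}\big)\log^2n.$$

*If $\mathcal F$ is the unit Hölder ball of smoothness $\beta\ne D$ on $[0,1]^D$, then*

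$$\mathcal E_n(\mathcal F)\asymp n^{-\min\{1/2,\ \beta/(\beta+D)\}},$$

*with constants depending on $\alpha,\beta,D$. The upper bounds are attained by `Mix-EffOrt` with $n_c=\lfloor n/2\rfloor$, its output being intersected with $[-5,5]$.*

The proof is in Appendix A.3. As soon as $\mathcal F$ contains two functions, $R_n\ge c_{\mathcal F}\,n^{-1/2}$, so the two sides match up to $\log^2n$. The distributions in the lower bound satisfy Assumption 1 with $\gamma=1$. Imposing that assumption therefore does not improve the minimax rate.

## 4 Restriction to non-randomized intervals

### 4.1 Sub-optimality of the standard calibration step

One may wonder whether a finer analysis of `EffOrt`, or a better learning step, would give the same rates. The next theorem rules this out (proof in Appendix A.4).

**Theorem 3.**

1. *Let Assumption 1 hold, and let $W=w$ be a constant margin, with $\phi_W$ as in Theorem 1. If $\max\{\phi_W,\,b_\ell,\,b_c+1/n_c\}\le r$, then with probability at least $1-3\delta$ the radius of `EffOrt` satisfies*
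$$\hat t\le\tau(1-\alpha)+w+Lb_\ell^\gamma+L(\phi_W+b_c+1/n_c)^\gamma.$$
2. *Let $\alpha\le1/4$, $\gamma\in(0,1]$ and $\mathcal F\subset[-1,1]^{\mathcal X}$. Suppose that $d\ge1$ points are $h$-shattered by functions that vanish at a common point $x_0$. Consider the standard split method with any learning algorithm, not necessarily valued in $\mathcal F$, and any $n_c$. There is $P\in\mathcal P$, satisfying Assumption 1 with $L=24\alpha^{-\gamma}$ and $r=\alpha/2$, under which*
$$2\hat t\ge2\tau(1-\alpha)+\tfrac18\min\big\{h,(d/n_\ell)^{\gamma/2}\big\}$$
*with probability at least $1/20$.*

In particular, the exponent $\gamma$ in (3) is sharp for `EffOrt`. The table lists the resulting worst-case rates for $n_\ell\asymp n_c$. Each entry is both an upper and a lower bound, in probability for the middle column and up to logarithmic factors in the last row.

| Class $\mathcal F$ | Best standard split method, under Assumption 1 | `Mix-EffOrt`, without Assumption 1 |
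|---|---|---|
| All $[-1,1]$-valued functions on $d+1$ points, $d\le n$ | $(d/n)^{\gamma/2}$ | $(d/n)^{1/2}$ |
| Hölder ball, $\beta>D$ | $n^{-\gamma\beta/(2\beta+\gamma D)}$ | $n^{-1/2}$ |
| Hölder ball, $\beta<D$ | $n^{-\gamma\beta/(2\beta+\gamma D)}$ | $n^{-\beta/(\beta+D)}$ |
| Linear forms of norm at most $1$ on the unit ball of $\ell_2$ | $n^{-\gamma/(2+2\gamma)}$ | $n^{-1/3}$ |

In the first row, the intervals form a class of VC dimension at most $2(d+1)$, and we take $W=0$. In the other rows, $d(h)\asymp h^{-\nu}$ with $\nu=D/\beta$ or $\nu=2$. The middle column then follows from Proposition 1 with $J=0$, by balancing $h$ with $(h^{-\nu}/n)^{\gamma/2}$.

### 4.2 `Path-EffOrt`

We call `Path-EffOrt` the method of Section 3.1 with all mixtures restricted to point masses. It computes an empirical $q$-QAE minimizer $\hat f_q$ for each $q\in G$, calibrates it at the level in (5), and returns the shortest of these intervals. No random draw is involved. We denote its radius by $\hat t_\alpha$, and we choose the predictors $\hat f_q$ independently of $\alpha$.

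**Theorem 4.** *For every distribution, `Path-EffOrt` satisfies point 1 of Theorem 1 at every level $\alpha$. For constant margins, it satisfies (6) with $\tau$ in place of $\bar\tau$. Furthermore, for every margin $W$ and every $T>0$,*

$$\mathbb E\int_0^1\big(\min\{\hat t_\alpha,T\}-\tau(1-\alpha)\big)_+\,d\alpha\le6\,\mathbb EW+T\Big(4\,\mathbb E\Delta_W+\frac2{\sqrt{n_\ell}}+\frac8{\sqrt{n_c}}\Big). \tag{8}$$

The proof is in Appendix A.5. In the setting of Section 3.3, truncating the radius at $T=6$ loses no coverage, and (8) gives the rates of the last column of the table. By Markov's inequality, the levels at which the expected excess volume exceeds $A$ times this rate have Lebesgue measure $O(1/A)$. Randomization is thus needed only at a small fraction of the levels.

## 5 Conclusion

We have bounded the excess volume in conformal regression without quantile regularity or uniform convergence, and shown that the bound is minimax for every bounded class up to a factor $\log^2n$. Reaching it requires changing the calibration step, and not only the base predictor. We have not optimized the logarithmic factor or the dependence on $\alpha$. As for `EffOrt`, the length guarantees concern exact QAE minimizers. Obtaining them for a polynomial-time algorithm is left open.

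# Appendix

## A Proofs of main results

Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use four published facts.

- **(F1)** The empirical distribution function of $m$ i.i.d. real variables is at uniform distance more than $v$ from the true one with probability at most $2e^{-2mv^2}$ (Massart, 1990).
- **(F2)** For $\mathcal F\subset[-1,1]^{\mathcal X}$ and $h\le1$, we have $\log N(h)\le C(1+d(h/4))\log^2(2n_\ell/h)$, with $C$ universal (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).
- **(F3)** The unit Hölder ball satisfies $\log N(h)\le C_{\beta,D}\,h^{-D/\beta}$ (Kolmogorov–Tikhomirov; see Dudley, 1999).
- **(F4)** A real variable with a log-concave density is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007).

### A.1 Proof of Proposition 1

In this proof, $n$ stands for $n_\ell$.

**Step 1: the margin.** Set $\eta_0=1$ and, for $1\le j\le J$,

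$$\eta_j=\min\Big\{1,\ \kappa\sqrt{\frac{H(h_{j-1})}{nh_{j-1}}}\Big\}.$$

This sequence is nonincreasing because $H$ is. We can thus define $W\in\{h_1,\dots,h_{J+1}\}$ by $\mathbb P(W\ge h_{j+1})=\eta_j$. Then

$$\mathbb EW=2\varepsilon+\sum_{j=1}^J\eta_jh_j\le2\varepsilon+2\kappa\Gamma.$$

Let $\Psi(u)=\mathbb P(W\ge u)$, so that $\mathbb E_W\,p(f,t+W)=\mathbb E\Psi(|Y-f(X)|-t)$.

**Step 2: symmetrization.** Add an independent sample of size $n$. Let $\mu$ and $\mu'$ be the uniform distributions on the indices of the original and the new sample, and put $u_i=|Y_i-f(X_i)|-t$. By Jensen's inequality,

$$\mathbb E\Delta_W\le\mathbb E\sup_{f,t}\Big\{\mu(u\le0)-\int\Psi(u)\,d\mu'\Big\}. \tag{9}$$

The right-hand side is unchanged if the indices $i$ and $n+i$ are swapped between $\mu$ and $\mu'$ according to independent uniform signs $\sigma_i$. From now on, we fix the $2n$ points and take expectations over the signs only.

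**Step 3: nested approximations.** For each $h\ge\varepsilon$, there is a family $\mathcal A(h)$ of at most $e^{H(h)}$ index sets with the following property: for every $(f,t)$, some $A\in\mathcal A(h)$ satisfies

$$\{i:u_i\le0\}\subset A\subset\{i:u_i\le h\}.$$

Indeed, fix a minimal $h/4$-net of $\mathcal F$ on the $2n$ points, and take $g$ in the net within $h/4$ of $f$. Round $\min\{t,B\}$ up to a multiple $t'$ of $h/2$. The set $A=\{i:|Y_i-g(X_i)|\le t'+h/4\}$ satisfies both inclusions. For a given $g$, these sets are nested in $t'$, and $t'$ takes at most $2+2B/h$ values. This gives the announced count.

Apply this at scale $h_j$ to the pair $(f,t+h_j-\varepsilon)$. We obtain $A_j\in\mathcal A(h_j)$ with

$$\{u\le h_j-\varepsilon\}\subset A_j\subset\{u\le h_{j+1}-\varepsilon\}.$$

Hence $\{u\le0\}\subset A_0\subset\dots\subset A_J$. The shell $S_j=A_j\setminus A_{j-1}$ ranges over at most $e^{2H(h_{j-1})}$ sets, and this collection does not depend on the signs. We have $\Psi(u_i)=1$ on $A_0$ and $\Psi(u_i)\ge\eta_j$ on $S_j$. The expression in braces in (9) is therefore at most

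$$(\mu-\mu')(A_0)-\sum_{j=1}^J\eta_j\mu'(S_j)=(\mu-\mu')(A_J)+\sum_{j=1}^J\big[(\mu'-\mu)(S_j)-\eta_j\mu'(S_j)\big].$$

**Step 4: maximal inequalities.** For a fixed set $A$, the variable $(\mu-\mu')(A)$ is centered and sub-Gaussian with variance proxy $1/n$. The expected maximum of the first term is thus at most $\sqrt{2H(h_J)/n}$.

If $\eta_j=1$, the $j$-th bracket is nonpositive. Otherwise, fix a set $S$ and let $a_i=\mathbf 1_S(n+i)-\mathbf 1_S(i)$. Since $n\mu'(S)=(|S|+\sum_i\sigma_ia_i)/2$,

$$U_S:=n\big[(\mu'-\mu)(S)-\eta_j\mu'(S)\big]=\Big(1-\frac{\eta_j}2\Big)\sum_i\sigma_ia_i-\frac{\eta_j}2|S|.$$

As $\sum_ia_i^2\le|S|$, we get

$$\mathbb Ee^{\eta_jU_S}\le\exp\Big(\frac{\eta_j^2}2\sum_ia_i^2-\frac{\eta_j^2}2|S|\Big)\le1.$$

By Jensen's inequality, the expected maximum of the $j$-th bracket is at most

$$\frac{2H(h_{j-1})}{n\eta_j}=\frac2\kappa\sqrt{\frac{h_{j-1}H(h_{j-1})}n}.$$

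Summing over $j$ bounds $\mathbb E\Delta_W$. Finally, changing one observation changes $\Delta_W$ by at most $1/n$, so McDiarmid's inequality gives the last claim. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Step 1: coverage.** We condition on $\mathcal D^{lrn}$ and may assume $G\neq\emptyset$. Define

$$V=\max_{q\in G}\Big\{\sup_{f\in\mathcal F_q,\,t\ge0}(p_c-p)(f,t)-\frac{q-(1-\alpha)}2\Big\}.$$

Number the elements of $G$ in increasing order, starting from $i=0$. The $i$-th one satisfies $q-(1-\alpha)\ge is$. Since $|\mathcal F_q|\le2$, (F1) gives, for $v\ge0$,

$$\mathbb P(V>v)\le4\sum_{i\ge0}e^{-2n_c(v+is/2)^2}\le4e^{-2n_cv^2}\sum_{i\ge0}e^{-i^2/2}\le8e^{-2n_cv^2}.$$

Integrating this tail yields $\mathbb EV_+^2\le(1+\log8)s^2/2$, hence $\mathbb EV_+\le3s/2$. The same tail shows that $V_+\le3s/2+b_c$ with probability at least $1-\delta$.

Feasibility of step 2 depends only on $\alpha$ and $n_c$, because a large radius makes $p_c=1$. If it is infeasible, the coverage is $1$. Otherwise, (5) and the definition of $V$ imply

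$$p(\hat\pi)\ge\frac{1-\alpha+\hat q+3s}2-\frac{\hat q-(1-\alpha)}2-V=1-\alpha+\frac{3s}2-V.$$

The coverage given $\mathcal D^{lrn}$ is the conditional expectation of $p(\hat\pi)$, so point 1 follows.

**Step 2: the learning step.** We may assume $\bar\tau(1-\alpha+\zeta)<\infty$, which forces $\zeta\le\alpha$. Let $q$ be the smallest multiple of $s$ such that

$$q\ge1-\alpha+2\phi_W+2b_c+3s. \tag{10}$$

Then $q\le1-\alpha+\zeta-b_\ell$, and in particular $q\in G$.

For $\iota>0$, fix a mixture $\pi^\circ$ with $p(\pi^\circ)\ge1-\alpha+\zeta$ and $t(\pi^\circ)\le\bar\tau(1-\alpha+\zeta)+\iota$. The quantity $p_\ell(\pi^\circ)$ is an average of i.i.d. variables in $[0,1]$. By Hoeffding's inequality, it is at least $q$ with probability at least $1-\delta$, and then $t(\pi_q)\le t(\pi^\circ)$. Letting $\iota\downarrow0$, we obtain

$$\mathbb P\big(t(\pi_q)\le\bar\tau(1-\alpha+\zeta)\big)\ge1-\delta. \tag{11}$$

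**Step 3: the calibration step.** Let $\pi'$ be the law of $(f,t+W)$, where $(f,t)\sim\pi_q$ is independent of $W$. It is a mixture on $\mathcal F_q\times[0,\infty)$ that depends only on $\mathcal D^{lrn}$, and $p(\pi')\ge q-\Delta_W$. By the definition of $\phi_W$ and Hoeffding's inequality, with probability at least $1-2\delta$,

$$p_c(\pi')\ge q-\phi_W-b_c\ge\frac{1-\alpha+q+3s}2.$$

The second inequality is (10). Thus $(q,\pi')$ is feasible, and $t(\hat\pi)\le t(\pi_q)+\mathbb EW$. Together with (11), this proves (6). Inequality (7) follows from (4).

For Corollary 1, repeat Steps 2 and 3 with $W=0$, $\phi_W=\phi$, and $\phi$ in place of $b_\ell$. The event of Assumption 2 gives both $p_\ell(\pi^\circ)\ge q$ and $\Delta_0\le\phi$, so the total failure probability is $2\delta$. Taking the infimum over $f$ in Assumption 1 gives $K_r\le Lr^{\gamma-1}$. ∎

### A.3 Proof of Theorem 2

**Step 1: upper bounds.** We can take $B=6$. Then $\tau(1)\le6$ and $K_\alpha\le6/\alpha$. Apply (7) with $\phi_W=\mathbb E\Delta_W+b_\ell$. For every $\delta$, with probability at least $1-3\delta$,

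$$\min\{10,2t(\hat\pi)\}\le2\tau(1-\alpha)+2\,\mathbb EW+12\zeta/\alpha.$$

This also holds trivially when $\zeta>\alpha$. The method does not depend on $\delta$, so we can integrate the tail. The expected excess volume is at most

$$2\,\mathbb EW+\frac C\alpha\big(\mathbb E\Delta_W+n^{-1/2}\big).$$

By Proposition 1 with $\kappa=1$ and $\varepsilon=2^{-J}$, this is at most

$$\frac{C'}\alpha\Big(\varepsilon+\sum_{j=0}^J\sqrt{\frac{h_jH(h_j)}n}\Big). \tag{12}$$

Put $R=R_n+n^{-1/2}$. If $16R>1$, the claimed bound is trivial. Otherwise, choose $\varepsilon=2^{-J}\in[16R,32R)$. Since $h_j/16>R_n$, the definition of $R_n$ forces $h_j\,d(h_j/16)/n\le16R^2$. We also have $h_j/n\le R^2$ and $h_j\ge n^{-1/2}$. By (F2), each term of the sum in (12) is $O(R\log n)$. There are $O(\log n)$ terms, which proves the general upper bound.

For the Hölder ball, let $\nu=D/\beta$. By (F3) and $B=6$, we have $H(h)=O(h^{-\nu})$ on $(0,1]$, so the sum in (12) is dominated by a geometric one.

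- If $\nu<1$, it is $O(n^{-1/2})$, and we take $\varepsilon\asymp n^{-1/2}$.
- If $\nu>1$, it is $O(\varepsilon^{(1-\nu)/2}n^{-1/2})$, and we take $\varepsilon\asymp n^{-1/(1+\nu)}$.

**Step 2: a family of distributions.** Let $x_1,\dots,x_d$ be $h$-shattered, with $d\geq1$. The thresholds satisfy $|z_i|\le1-h$. Set

$$\eta=\frac12\min\Big\{1,\sqrt{\frac d{nh}}\Big\},\qquad\rho=\frac\alpha{6-2\eta h}\in\Big[\frac\alpha6,\frac\alpha5\Big],\qquad I_i^\pm=[z_i\pm2-h,\ z_i\pm2+h].$$

Then $I_i^+\subset[1,3]$ and $I_i^-\subset[-3,-1]$. Under $P_\sigma$, the covariate is uniform on the $d$ points. Given $X=x_i$, the response has an atom of mass $1-10\rho\ge0$ at $0$, and on $[-5,5]$ it has the density

$$\rho\big(1+\eta\sigma_i(\mathbf 1_{I_i^+}-\mathbf 1_{I_i^-})\big).$$

The interval $C_{f_\sigma,2}(x_i)$ contains $0$ and the interval on which the density is raised. It meets the interval on which the density is lowered in at most one point. Its coverage is therefore

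$$(1-10\rho)+4\rho+2\rho\eta h=1-\alpha. \tag{13}$$

Thus $\tau(1-\alpha)\le2$ under every $P_\sigma$.

For any $f\in\mathcal F$, the law of the absolute residual dominates $\rho\lambda$ on $[0,4]$, and it gives mass $2\rho\le2\alpha/5$ to $(4,\infty)$. Hence Assumption 1 holds with $\gamma=1$, $L=6/\alpha$ and $r=\alpha/2$.

**Step 3: lower bound.** If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$\mathrm{KL}(P_\sigma,P_{\sigma'})=\frac{4h\rho\eta}d\log\frac{1+\eta}{1-\eta}\le\frac{16h\rho\eta^2}d\le\frac1{2n}.$$

By Pinsker's inequality, the laws of the two samples are within total variation $1/2$.

Let $\widehat C$ be a valid procedure, draw $\sigma$ uniformly, and put

$$Z_i=\lambda(\widehat C(x_i)\cap I_i^+)-\lambda(\widehat C(x_i)\cap I_i^-)\in[-2h,2h].$$

Pairing the sign vectors that differ at $i$ gives $\mathbb E[\sigma_iZ_i]\le\frac12\cdot4h\cdot\frac12=h$. Validity then implies

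$$1-\alpha\le(1-10\rho)+\rho\,\mathbb E\lambda(\widehat C(X))+\frac{\rho\eta}d\sum_i\mathbb E[\sigma_iZ_i]\le(1-10\rho)+\rho\,\mathbb E\lambda(\widehat C(X))+\rho\eta h.$$

Comparing with (13), we get $\mathbb E\lambda(\widehat C(X))\ge4+\eta h$ on average over $\sigma$, and hence for some $\sigma$. Since $\eta h=\frac12\min\{h,\sqrt{hd/n}\}$, taking the supremum over $h$ and $d$ gives $\mathcal E_n(\mathcal F)\ge R_n/2$.

In the Hölder ball, signed sums of disjoint smooth bumps of height $h$ and width of order $h^{1/\beta}$ show that $d(h)\ge c\,h^{-D/\beta}$ for small $h$. These bumps can be chosen to vanish at a common point. Taking $h$ constant, or $h\asymp n^{-\beta/(\beta+D)}$, gives the matching lower bounds. ∎

### A.4 Proof of Theorem 3

**Step 1: upper bound.** Let $\hat t_{lrn}$ be the minimal empirical $(1-\alpha)$-QAE. Each of the following holds with probability at least $1-\delta$.

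- $\hat t_{lrn}\le\tau(1-\alpha+b_\ell)\le\tau(1-\alpha)+Lb_\ell^\gamma$. This is the argument for (11) with point masses, followed by Assumption 1.
- $Q_{\hat f}(1-\alpha-\phi_W)\le\hat t_{lrn}+w$. This follows from $\Delta_W\le\phi_W$.
- $\hat t\le Q_{\hat f}(1-\alpha+b_c+1/n_c)$. By Hoeffding's inequality, the calibration coverage at that radius is at least $1-\alpha+1/n_c$.

Applying Assumption 1 to $Q_{\hat f}$ proves point 1.

**Step 2: a family of distributions.** Set $\eta=\frac12\min\{1,\sqrt{d/n_\ell}\}$ and $\theta=\alpha(1+\eta)/2\in[\alpha/2,3\alpha/4]$. The point $x_0$ is distinct from the shattered points, since all $f_\sigma$ agree there. Let $P_\sigma$ be the sum of three parts.

1. A part of mass $\alpha$, where $X$ is uniform on $x_1,\dots,x_d$. Given $X=x_i$, the response is $z_i+\sigma_i(2+h)$ with probability $(1+\eta)/2$, and $z_i-\sigma_i(2+h)$ otherwise.
2. A part where $X=x_0$, with density $\rho\,\big||y|-2\big|^{1/\gamma-1}$ on $[-5,5]$. We choose $\rho$ so that the mass outside $[-2,2]$, which is $2\rho\gamma3^{1/\gamma}$, equals $\theta$. The mass inside is then at most $\theta$.
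3. Two atoms at $(x_0,-2)$ and $(x_0,2)$, which share the remaining mass equally. Each has mass at least $(1-5\alpha/2)/2\ge3/16\ge\theta$.

The interval $C_{f_\sigma,2}$ misses a mass of at most $\theta+\alpha(1-\eta)/2=\alpha$. Thus $\tau(1-\alpha)\le2$.

We now check Assumption 1. In an interval of length $u$ contained in $[-5,5]$, at least half of the length is at distance $u/8$ or more from $\{-2,2\}$. Part 2 therefore gives this interval a mass of at least

$$4\rho(u/8)^{1/\gamma}\ge\alpha(u/24)^{1/\gamma}.$$

Let $f\in\mathcal F$ and $c=f(x_0)$. All its absolute residuals lie in $[0,5+|c|]$. Hence, for $q_1<q_2$, the set $\{y:Q_f(q_1)<|y-c|<Q_f(q_2)\}$ contains a subinterval of $[-5,5]$ of length $u=Q_f(q_2)-Q_f(q_1)$. The residual falls strictly between these two quantiles with probability at most $q_2-q_1$. It follows that $u\le24\alpha^{-\gamma}(q_2-q_1)^\gamma$.

**Step 3: the learning step.** Let $\hat e$ be the fraction of indices $i$ at which the sign of $\hat f(x_i)-z_i$ differs from $\sigma_i$, with $\operatorname{sign}(0)=1$. Consider a radius $2+u$ with $0\le u<h$.

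At $x_i$, the interval covers at most one of the two responses, and it misses the likelier one if the sign is wrong. The mass missed in part 1 is thus at least $\alpha(1-\eta)/2+\alpha\eta\hat e$.

At $x_0$, the interval either misses an atom or is contained in $[-2-2u,2+2u]$. In both cases, it misses a mass of at least $\theta-\theta(2u/3)^{1/\gamma}$. Altogether,

$$1-p(\hat f,2+u)\ge\alpha+\alpha\big(\eta\hat e-u^{1/\gamma}\big). \tag{14}$$

For sign vectors that differ in one coordinate, the Kullback–Leibler divergence is

$$\frac{\alpha\eta}d\log\frac{1+\eta}{1-\eta}\le\frac{\eta^2}d\le\frac1{4n_\ell}.$$

The laws of the learning sets are then within total variation $1/2$, so $\mathbb E\hat e\ge1/4$ on average over $\sigma$. For some $\sigma$, we therefore have $\mathbb P(\hat e\ge1/8)\ge1/7$. On this event, (14) gives

$$Q_{\hat f}(1-\alpha)\ge2+\min\{h,(\eta/8)^\gamma\}\ge2+\tfrac1{16}\min\{h,(d/n_\ell)^{\gamma/2}\}.$$

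**Step 4: the calibration step.** Let $k=\lceil(n_c+1)(1-\alpha)\rceil$. If $k>n_c$, then $\hat t=\infty$. Otherwise, given $\hat f$, the radius $\hat t$ has the law of $Q_{\hat f}(U)$ with $U\sim\mathrm{Beta}(k,n_c+1-k)$. This Beta law is log-concave, with mean at least $1-\alpha$. By (F4), $\hat t\ge Q_{\hat f}(1-\alpha)$ with conditional probability at least $1/e$. Since $1/(7e)>1/20$, point 2 follows. ∎

### A.5 Proof of Theorem 4

Step 1 of Appendix A.2 applies unchanged. When $W$ is constant, Steps 2 and 3 apply with point masses and with $\tau$ in place of $\bar\tau$. It remains to prove (8). Write $w=\mathbb EW$ and

$$M(t)=\sup_fp(f,t),\qquad M_\ell(t)=\max_fp_\ell(f,t),\qquad g(t)=\mathbb E_WM(t+W)-M(t).$$

Since $M$ is nondecreasing with values in $[0,1]$, we have $g\ge0$ and

$$\int_0^Tg(t)\,dt=\mathbb E_W\Big[\int_T^{T+W}M-\int_0^WM\Big]\le w. \tag{15}$$

**Step 1: removing the random margin.** Fix $t\ge0$. Let $q$ be the largest multiple of $s$ not exceeding $\min\{M(t),M_\ell(t)\}$, and let $\hat f_0$ be any fixed predictor. Some function has learning coverage at least $q$ at radius $t$, so the $q$-QAE minimizer also satisfies $p_\ell(\hat f_q,t)\ge q$. Consequently,

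$$\mathbb E_W\big[M(t+W)-p(\hat f_q,t+W)\big]\le e(t):=g(t)+M(t)-q+\Delta_W.$$

The bracket is nonnegative. On the event $\{W\le2w\}$, which has probability at least $1/2$, it is at least $M(t)-p(\hat f_q,t+2w)$. Hence

$$p(\hat f_q,t+2w)\ge M(t)-2e(t).$$

**Step 2: feasibility.** Let $\xi(t)$ be the positive part of $(p-p_c)(\hat f_q,t+2w)$, and put $e'(t)=4e(t)+2\xi(t)+3s$. Suppose that $1-\alpha\le M(t)-e'(t)$. Then $q\ge M(t)-e(t)\ge1-\alpha$, so $q\in G$. Since $q\le M(t)$, we also have

$$\frac{1-\alpha+q+3s}2\le M(t)-2e(t)-\xi(t)\le p_c(\hat f_q,t+2w).$$

Therefore $\hat t_\alpha\le t+2w$.

**Step 3: integration over the levels.** If $\tau(1-\alpha)<t$, then $1-\alpha\le M(t)$. By Step 2, the set of levels $\alpha$ such that $\tau(1-\alpha)<t<\hat t_\alpha-2w$ has Lebesgue measure at most $e'(t)$. Fubini's theorem gives

$$\int_0^1\big(\min\{\hat t_\alpha,T\}-\tau(1-\alpha)\big)_+\,d\alpha\le2w+\int_0^Te'(t)\,dt. \tag{16}$$

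An average of $m$ i.i.d. indicators has standard deviation at most $1/(2\sqrt m)$. Applied conditionally on $\mathcal D^{lrn}$, this gives $\mathbb E\xi(t)\le s/2$. Applied to functions that approach the supremum $M(t)$, it gives $\mathbb E(M(t)-M_\ell(t))_+\le1/(2\sqrt{n_\ell})$. Since $M(t)-q\le s+(M(t)-M_\ell(t))_+$, we obtain

$$\mathbb Ee'(t)\le4g(t)+4\,\mathbb E\Delta_W+\frac2{\sqrt{n_\ell}}+8s.$$

Taking expectations in (16) and using (15) proves (8). ∎
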